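\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Or}{\mathbb{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\QR}{\operatorname{QR}}
\newcommand{\GM}{\operatorname{GM}}
\newcommand{\CENTAUR}{\textsc{Centaur}}

\title{One Direction at a Time: A Short Proof of the\\ Privacy-Utility Tradeoff in Federated Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ clients share a linear representation of $d$-dimensional inputs and keep their classifier heads to themselves, they can learn the representation with error $\tilde O(d/(n\epsilon))$ under a user-level privacy budget $\epsilon$. \citet{shen} proved this for their algorithm \CENTAUR. Their main utility theorem rests on twelve lemmas. We prove it from one concentration inequality and one short deterministic lemma. Along each direction of the current subspace, a single number controls both the progress of a gradient step and all of its errors, so we compare the two one direction at a time. The proof keeps the original step size, initialization radius and order of the error, and it needs no upper bound on the noise. Like the original argument, it uses fresh batches in every round. We correct two slips in the printed statement. The same concentration inequality also handles a private initializer, which gives the complete tradeoff for sub-Gaussian inputs.
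\end{abstract}

\section{Introduction}

A federated learning protocol that guarantees differential privacy (DP) must clip and perturb what the clients contribute. If their data are heterogeneous, it pays to spend the privacy budget only on the part of the model that they have in common. The algorithm \CENTAUR\ of \citet{shen} does this. Each client fits a private head, and the server takes a noisy gradient step on the shared representation. The main theorem about it (Theorem~5.1 of that paper) concerns the linear setting. It says that, from any start within distance $0.2$ of the ground truth, the iterates converge linearly to a ball whose radius is proportional to the noise. This improved the tradeoff of \citet{jain} by a factor of $\sqrt d$.

The original proof fills three appendices. It recasts the problem as matrix sensing, solves for the heads with Kronecker products, and proves three concentration properties of the sensing operator. It then expands the Gram matrix of the update into nine terms to control the orthonormalization. A shorter proof is known for the non-private iteration \citep{vaswani}, but it needs a much more accurate starting point and so does not give the theorem.

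\medskip\noindent{\bf Contributions.}
We give a short proof of the utility theorem (Theorem~\ref{thm:utility}). It consists of Lemma~\ref{lem:conc} and Appendix~\ref{app:utility}, and it differs from the earlier proofs in three ways.
\begin{enumerate}
\item We bound the angle between each vector of the updated subspace and the ground truth. No estimate of the triangular QR factor, or of the norm of the averaged gradient, is needed.
\item We never solve for the heads. Their normal equations give what we need in one line.
\item We treat the privacy noise and the sampling error as a single perturbation. No additive recursion or smallness condition on the noise is needed.
\end{enumerate}
The proof also allows a smaller clipping threshold. To make the tradeoff self-contained (Corollary~\ref{cor:tradeoff}), we add a variant of the original initializer that needs neither Gaussian inputs nor cross-validation. Remark~\ref{rem:compare} states exactly how Theorem~\ref{thm:utility} relates to the printed statement.

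\subsection{Related Work}

The non-private iteration is due to \citet{collins}, who call it FedRep, and independently to \citet{nayer}, who call it AltGDmin. The identity that drives its contraction is common to the analyses of \citet{collins}, \citet{shen} and \citet{vaswani}, and we use it too. The proof of \citet{shen} also uses the fact that only the part of the gradient inside the current subspace can shorten the basis vectors.

The simplest earlier analysis that we know is that of \citet{vaswani}. It treats Gaussian inputs without clipping or noise. It writes the heads in closed form, proves two concentration bounds for that formula and a third for the gradient, and bounds the norm of the expected gradient. It then divides by a lower bound on the least singular value of the update. This division restricts the initial distance to $0.02/(\kappa^2\sqrt k)$, where $k$ is the rank and $\kappa$ the condition number; in return, fewer samples per client are needed to fit the heads. Our proof drops the closed form, the gradient norm and the singular value bound, and works from distance $0.2$. Our Lemma~\ref{lem:conc} is the standard Bernstein-and-net argument, which that paper also uses. \citet{zhang} analyze a preconditioned variant and likewise bound the orthonormalization factor separately. \citet{ding} study a different, non-private algorithm that descends in both factors.

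On the private side, \citet{snedeker} extend the analysis to noisy labels. Their initializer perturbs a $d\times d$ matrix and has a privacy error of order $d^{3/2}/(n\epsilon)$. Like \citet{shen}, we initialize with the noisy power method of \citet{hardt}. From the latter paper we also take the use of extra columns, the view of a principal angle as a ratio maximized over vectors, and the device of bounding the error by a maximum rather than a sum. We apply the power method to products of independent samples, as in the estimators of \citet{jain} and \citet{duchi}. Our use of the normal equations is familiar from sketched least squares \citep{sarlos}.

\section{Notations and Background on Privacy}

\noindent{\bf Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_j(M)$ for the $j$th largest singular value of $M$. The set of $d\times p$ matrices with orthonormal columns is $\Or_{d,p}$, and $\QR(M)$ is the orthonormal factor of a thin QR decomposition. The letter $C$ denotes universal constants that may change from line to line, and $\tilde O$ hides logarithmic factors. The Gaussian mechanism is
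\[
\GM_{\zeta,\sigma}(\{M_i\}_{i=1}^n)=\frac1n\Big(\sum_{i=1}^n \min\{1,\zeta/\|M_i\|_F\}\,M_i+\sigma\zeta Z\Big),
\]
where $Z$ has independent standard Gaussian entries.

\begin{definition}[User-level privacy]
Two inputs are neighbors if they differ in the dataset of one client. An algorithm is $(\alpha,\epsilon)$-RDP if its output laws $\nu,\nu'$ on any two neighbors have R\'enyi divergence of order $\alpha$ at most $\epsilon$. It is $(\epsilon,\delta)$-DP if these laws satisfy $\nu(S)\le e^{\epsilon}\nu'(S)+\delta$ for every event $S$.
\end{definition}

\noindent{\bf Threat Model.}
We use the billboard model, as \citet{shen} do. The server is trusted, everything it broadcasts is public, and the heads are never released.

\section{Problem Formulation}

Client $i\in[n]$ holds $m$ samples $(x_{ij},y_{ij})\in\R^d\times\R$ with
\[
y_{ij}=\langle x_{ij},\theta_i\rangle,\qquad \theta_i=B^*w_i^*,\qquad B^*\in\Or_{d,k},\quad w_i^*\in\R^k .
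\]
Let $\Theta=n^{-1/2}[\theta_1,\dots,\theta_n]$. We assume that it has rank $k$, write $s_1\ge\dots\ge s_k>0$ for its nonzero singular values, and put $\kappa=s_1/s_k$. The task is to recover the column space of $B^*$. With $P=I-B^*B^{*\top}$, the error of $B\in\Or_{d,k}$ is the principal angle distance, which has the standard equivalent forms
\[
\dist(B,B^*)=\|PB\|=\|(I-BB^\top)B^*\|=\|BB^\top-B^*B^{*\top}\|\le 1 .
\]
By the first form, it is the maximum of $\|Pz\|/\|z\|$ over nonzero $z$ in the column space of $B$.

\section{Differentially Private Federated Representation Learning}

Algorithm~\ref{alg:main} is \CENTAUR\ in the linear setting, with full participation as in the original analysis. All batches have size $\bar m$. They are chosen independently of the data and without replacement over the whole run, including the initialization, so that no sample is used twice. We write $\Sigma_i$ and $\Sigma_i'$ for the matrices $\frac1{\bar m}\sum xx^\top$ formed from the first and second batch of client $i$ in the current round.

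\begin{algorithm}[h]
\caption{\CENTAUR\ in the linear setting \citep{shen}}\label{alg:main}
\begin{algorithmic}[1]
\Require $B^0\in\Or_{d,k}$, rounds $T$, step size $\eta$, clipping threshold $\zeta$, noise multiplier $\sigma$
\For{$t=0,\dots,T-1$}
\State Each client $i$ draws two new batches $S_i$ and $S_i'$.
\State It picks a minimizer $w_i$ of $\sum_{(x,y)\in S_i}(\langle x,B^tw\rangle-y)^2$.
\State It sends $G_i=\frac1{\bar m}\sum_{(x,y)\in S_i'}(\langle x,B^tw_i\rangle-y)\,x\,w_i^\top$.
\State The server broadcasts $B^{t+1}=\QR\big(B^t-\eta\GM_{\zeta,\sigma}(\{G_i\})\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The utility theorem holds for any initializer that comes within distance $0.2$ of $B^*$, including the original one. For the overall tradeoff we use Algorithm~\ref{alg:init}.

\begin{algorithm}[h]
\caption{\textsc{Initialization} by one run of the private power method}\label{alg:init}
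\begin{algorithmic}[1]
\State Set $p=\min\{d,\lceil 24k\log n\rceil\}$ and $L=\lceil\log_2(6\sqrt d)\rceil$.
\State Set $X=\QR(\Omega)$, where $\Omega$ is a standard Gaussian $d\times p$ matrix.
\For{$l=1,\dots,L$}
\State Each client $i$ draws two new batches and computes their averages $a_i$ and $a_i'$ of $yx$.
\State The server computes $Y=\GM_{\zeta,\sigma}(\{a_i'a_i^\top X\})$ and broadcasts $X=\QR(Y)$.
\EndFor
\State \Return the matrix $B^0$ of the top $k$ left singular vectors of the last $Y$.
\end{algorithmic}
\end{algorithm}

\section{Guarantees for the Utility-Privacy Trade-off}

\subsection{Analysis of \CENTAUR\ in the linear setting}

\begin{assumption}\label{ass:x}
The inputs $x_{ij}$ are independent, with mean zero and covariance $I$. They satisfy $\|\langle x_{ij},z\rangle\|_{\psi_2}\le K\|z\|$ for all $z\in\R^d$, where $K$ is a universal constant.
\end{assumption}

\begin{assumption}\label{ass:mu}
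Every head satisfies $\|w_i^*\|\le\rho:=\mu\sqrt k\,s_k$.
\end{assumption}

Note that $\mu\ge1$, because $\rho^2\ge\|\Theta\|_F^2\ge ks_k^2$. We also assume $d\ge k\log n$, which is weaker than the original requirement $d\ge\kappa^8k^3\log n$. We take $n\ge3$, since otherwise the probability bounds are vacuous. From now on $C_0\ge 10^4$ is a sufficiently large universal constant. The constants $C$ do not depend on it.

\medskip\noindent{\bf High level idea.}
Let $W=n^{-1/2}[w_1,\dots,w_n]$, and let $\bar B$ be the update before orthonormalization. For a unit vector $v\in\R^k$, put $h=\eta\|W^\top v\|^2$. The step improves the bound on $\|P\bar Bv\|$ by a factor of about $1-h/2$. Its errors shorten $\bar Bv$ by at most $h/6$. The ratio $\|P\bar Bv\|/\|\bar Bv\|$ therefore improves in every direction, although $h$ may vary by a factor of order $\kappa^2$ between directions. Earlier proofs maximize the numerator and minimize the denominator separately. They must then pay for the loss in the fastest direction with the gain in the slowest.

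\begin{theorem}[Utility Analysis]\label{thm:utility}
Under Assumptions~\ref{ass:x} and~\ref{ass:mu}, run Algorithm~\ref{alg:main} with $\dist(B^0,B^*)\le0.2$, $\eta=1/(4s_1^2)$, any $\sigma\ge0$, and
\[
\bar m\ge C_0\max\{\kappa^2k^2\log n,\ \mu^2kd/n\},\qquad
\zeta\ge C_0\,\mu^2ks_k^2\sqrt{1+d/\bar m}.
\]
Put $r=\kappa^2\eta\sigma\zeta\sqrt d/n$. For every $T$, with probability at least $1-5Tn^{-k}$,
\[
\dist(B^T,B^*)\le\max\Big\{0.2\Big(1-\frac1{64\kappa^2}\Big)^T,\ 10^4\,r\Big\}.
\]
\end{theorem}

\begin{remark}[Relation to Theorem~5.1 of \citealp{shen}]\label{rem:compare}
The original threshold $\zeta=c_\zeta\mu^2ks_k^2\sqrt{dk\log n}$ is admissible for $c_\zeta\ge\sqrt2\,C_0$. With this threshold and $T\ge64\kappa^2\log(1/r)$, we get
\[
\dist(B^T,B^*)\le10^4\kappa^2\eta\sigma\zeta\sqrt d/n=\tilde O(\sigma\mu^2k^{1.5}d/n).
\]
This is the original conclusion. We obtain it without the upper bound on $\sigma$, without the assumption $n\ge m$, and without a factor $\bar m$ in the failure probability. Three points in the printed statement need care.

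(i) \emph{Sampling.} We read ``without replacement'' as applying across rounds. The original proof needs this reading, because its concentration bounds treat $B^t$ as independent of the current batches. The $2T\bar m$ samples required, for the least admissible $T$ and $\bar m$, fit within the original budget $m\ge\tilde c\max\{k^2,k^4d/n\}$, where $\tilde c$ hides $\kappa$, $\mu$ and logarithms. We make no claim about reused samples.

(ii) \emph{Number of rounds.} The printed value $c_T\kappa^2\log(\kappa\eta\zeta\sigma d/n)$ is negative for small $\sigma$. The original recursion calls for order $\kappa^2\log(1/r)$ rounds, as above.

(iii) \emph{Incoherence.} The printed condition $\bar m\ge c_m\max\{\kappa^2k^2\log n,\,k^2d/n\}$ implies ours when $c_m=C_0\max\{1,\mu^2/k\}$. This is a constant if $\mu$ is a constant, and more generally if $\mu^2=O(k)$. For unbounded $\mu$ no universal $c_m$ suffices (Appendix~\ref{app:assumptions}).
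\end{remark}

The privacy analysis is the standard one. We include it in Appendix~\ref{app:privacy}.

\begin{theorem}[Privacy Bound]\label{thm:privacy}
Algorithm~\ref{alg:init} followed by Algorithm~\ref{alg:main} is $(\alpha,2\alpha(L+T)/\sigma^2)$-RDP for every $\alpha>1$. For $\epsilon_{dp}>0$ and $\delta\in(0,1)$, it is $(\epsilon_{dp},\delta)$-DP when
\begin{equation}\label{eq:sigma}
\sigma=\sqrt{8(L+T)(\epsilon_{dp}+\log(1/\delta))}\,\big/\,\epsilon_{dp}.
\end{equation}
\end{theorem}

\noindent{\bf Overall Utility-Privacy Trade-off.}
The two stages use the same $\zeta$ and $\sigma$, and both succeed when $r$ is small. One condition therefore governs the whole algorithm.

\begin{corollary}\label{cor:tradeoff}
Let $\epsilon_a\in(0,1)$. Run Algorithms~\ref{alg:init} and~\ref{alg:main} with $\eta=1/(4s_1^2)$, $T=\lceil64\kappa^2\log(1/\epsilon_a)\rceil$, the noise multiplier \eqref{eq:sigma}, and
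\[
\bar m=\big\lceil C_0\max\{\kappa^2k^2\log n,\ \mu^4k^2d/n\}\big\rceil,\qquad \zeta=C_0\,\mu^2ks_k^2\sqrt{1+d/\bar m}.
\]
The result is $(\epsilon_{dp},\delta)$-DP. Under Assumptions~\ref{ass:x} and~\ref{ass:mu}, it satisfies $\dist(B^T,B^*)\le\epsilon_a$ with probability at least $1-10(L+T)n^{-k}$, provided that
\begin{equation}\label{eq:tradeoff}
\epsilon_a\,\epsilon_{dp}\ \ge\ C_0^2\sqrt{(L+T)(\epsilon_{dp}+\log(1/\delta))}\cdot\frac{\mu^2k\sqrt{d(1+d/\bar m)}}{n}.
\end{equation}
\end{corollary}

Suppose that $\epsilon_{dp}\le\log(1/\delta)$. Up to constants, this is the range in which the conversion from RDP used by \citet{shen} is valid. The right side of \eqref{eq:tradeoff} is then $\tilde O(\kappa k\mu^2d/n)$, compared with $\tilde O(\kappa k^{1.5}\mu^2d/n)$ in their Corollary~5.1. Under their assumption on $d$ we have $1+d/\bar m\le 2d/(\kappa k)^2$, and it becomes $\tilde O(\mu^2d/n)$. The $2(L+T)\bar m$ samples per client again fit within their budget.

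\medskip\noindent{\bf Conclusion.}
The utility guarantee of \CENTAUR\ follows from comparing progress and error along each direction separately. The only property of the data that this uses is one concentration inequality, which controls the heads, the clipping, the averaged gradient and the initializer.

\appendix

\section{More on Preliminaries}

\subsection{Concentration Inequalities}

We use three textbook facts.
\begin{itemize}
\item[(F1)] The sub-exponential and sub-Gaussian norms satisfy $\|\xi\xi'\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$. If the $\xi_l$ are independent and $\|\xi_l\|_{\psi_1}\le b_l$, then with probability at least $1-2e^{-t}$,
\[
\Big|\sum_l(\xi_l-\Ex\xi_l)\Big|\le C\Big(\big(t\textstyle\sum_lb_l^2\big)^{1/2}+t\max_lb_l\Big)
\]
\citep[Lemma~2.7.7, Exercise~2.7.10 and Theorem~2.8.1]{vershynin}.
\item[(F2)] The unit sphere of $\R^p$ has a $1/4$-net of size at most $9^p$. Every matrix satisfies $\|M\|\le2\max z^\top Mv$, where $z$ and $v$ range over such nets \citep[Corollary~4.2.13 and Exercise~4.4.3]{vershynin}.
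\item[(F3)] Let $Z$ be a standard Gaussian $a\times b$ matrix with $a\ge b$. Each of the bounds $\|Z\|\le\sqrt a+\sqrt b+t$ and $s_b(Z)\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$ \citep[Theorem~II.13]{davidson}. In particular, $\|Z\|\le4\sqrt a$ with probability at least $1-e^{-a}$.
\end{itemize}

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{ass:x}, let $\Sigma_1,\dots,\Sigma_n$ be formed from disjoint batches of size $\bar m$. Fix $A\in\Or_{d,p}$, matrices $H_1,\dots,H_n\in\R^{d\times p'}$, and $u\ge\max\{p,p'\}$. With probability at least $1-e^{-u}$,
\begin{equation}\label{eq:conc}
\Big\|\sum_iA^\top(\Sigma_i-I)H_i\Big\|\le C\Big(\Big\|\sum_iH_i^\top H_i\Big\|^{1/2}\sqrt{\frac u{\bar m}}+\max_i\|H_i\|\,\frac u{\bar m}\Big).
\end{equation}
In particular, for one batch and $u\ge p$, with the same probability,
\begin{equation}\label{eq:single}
\|A^\top(\Sigma_i-I)A\|\le C\big(\sqrt{u/\bar m}+u/\bar m\big).
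\end{equation}
\end{lemma}

\begin{proof}
Let $M$ be the matrix on the left of \eqref{eq:conc}. For unit vectors $z$ and $v$, the number $\bar m\,z^\top Mv$ is the centered sum of the independent variables $\langle x_{ij},Az\rangle\langle x_{ij},H_iv\rangle$. Their $\psi_1$-norms are at most $K^2\|H_iv\|$, and $\sum_i\|H_iv\|^2\le\|\sum_iH_i^\top H_i\|$. Apply (F1) with $t=7u$ to each of the at most $81^u$ pairs in (F2), and note that $2\cdot81^ue^{-7u}\le e^{-u}$. For \eqref{eq:single}, take one $H_i$ equal to $A$ and the others zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}

We use the following facts \citep[Propositions~1, 3 and~7]{mironov}. Two Gaussians with covariance $\tau^2I$ and means at distance $b$ have R\'enyi divergence $\alpha b^2/(2\tau^2)$. RDP parameters add under adaptive composition. An $(\alpha,\epsilon)$-RDP algorithm is $(\epsilon+\log(1/\delta)/(\alpha-1),\delta)$-DP.

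Fix the batch indices and the earlier outputs of the server. Replacing one client moves the clipped sum by at most $2\zeta$ in Frobenius norm. Each of the $L+T$ calls to $\GM_{\zeta,\sigma}$ is therefore $(\alpha,2\alpha/\sigma^2)$-RDP, which proves the first claim. For the second, take $\alpha=1+2\log(1/\delta)/\epsilon_{dp}$. Then both $2\alpha(L+T)/\sigma^2$ and $\log(1/\delta)/(\alpha-1)$ are at most $\epsilon_{dp}/2$. \qed

\section{Utility Analysis of \CENTAUR}\label{app:utility}

\begin{lemma}[One-step contraction]\label{lem:step}
Let $B\in\Or_{d,k}$ satisfy $\dist(B,B^*)\le\Delta\le1$. Given $W\in\R^{k\times n}$ and $E\in\R^{d\times k}$, put
\[
Q=BW-\Theta,\qquad \bar B=B-\eta QW^\top+E.
\]
Suppose that for every unit vector $v\in\R^k$, with $h=\eta\|W^\top v\|^2$,
\[
\text{\rm(a)}\ \ h_0\le h\le1,\qquad
\text{\rm(b)}\ \ \|B^\top Q\|\le\|W^\top v\|/12,\qquad
\text{\rm(c)}\ \ \|Ev\|\le\Delta h/12 .
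\]
Then $\dist(\QR(\bar B),B^*)\le(1-h_0/4)\Delta$.
\end{lemma}

\begin{proof}
Let $M=I-\eta WW^\top$. By (a) we have $0\preceq M\preceq I$, so $\|Mv\|^2\le v^\top Mv=1-h$. Since $P\Theta=0$, we have $P\bar B=PBM+PE$. Using (b) and (c), we get
\begin{align*}
\|P\bar Bv\|&\le\Delta\sqrt{1-h}+\Delta h/12\le\Delta(1-5h/12),\\
\|\bar Bv\|&\ge\|B^\top\bar Bv\|=\|v-\eta B^\top QW^\top v+B^\top Ev\|\ge1-h/6 .
\end{align*}
Thus $\bar B$ has rank $k$. As $1-5h/12\le(1-h/4)(1-h/6)$, every vector in its column space satisfies $\|P\bar Bv\|\le(1-h_0/4)\Delta\|\bar Bv\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
We may assume $2000r\le0.2$, since otherwise the claimed bound exceeds $1$. It suffices to prove the following statement about one round.
\begin{quote}
If $\dist(B^t,B^*)\le\Delta$ and $2000r\le\Delta\le0.2$, then, conditionally on the past, $\dist(B^{t+1},B^*)\le(1-\frac1{64\kappa^2})\Delta$ with probability at least $1-5n^{-k}$.
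\end{quote}
The theorem then follows by induction, with $\Delta=\max\{0.2(1-\frac1{64\kappa^2})^t,\,2000r\}$ in round $t$.

Write $B=B^t$, $q_i=Bw_i-\theta_i$ and $W=n^{-1/2}[w_1,\dots,w_n]$. Then $Q=BW-\Theta$ has columns $q_i/\sqrt n$. The normal equations for $w_i$ and the definition of $G_i$ read
\[
B^\top\Sigma_iq_i=0,\qquad G_i=\Sigma_i'q_iw_i^\top .
\]
We check the conditions of Lemma~\ref{lem:step} with $h_0=1/(16\kappa^2)$.

\medskip\noindent{\bf The heads.}
The span of $\theta_i$ and the columns of $B$ has dimension at most $k+1$, is independent of $\Sigma_i$, and contains $q_i$. Apply \eqref{eq:single} to an orthonormal basis of it, with $u=2k\log n$. With probability at least $1-n^{-k}$, for all $i$,
\[
\|B^\top q_i\|=\|B^\top(I-\Sigma_i)q_i\|\le\frac{\|q_i\|}{10\kappa\sqrt k}.
\]
The component of $q_i$ orthogonal to $B$ is $-(I-BB^\top)\theta_i$, which has norm at most $\Delta\|\theta_i\|$. Hence
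\begin{equation}\label{eq:heads}
\|q_i\|\le2\Delta\|\theta_i\|\le2\Delta\rho,\qquad
\|w_i\|=\|\theta_i+q_i\|\le2\rho,\qquad
\|B^\top Q\|_F\le\frac{2\Delta\|\Theta\|_F}{10\kappa\sqrt k}\le\frac{s_k}{25},
\end{equation}
where the last step uses $\|\Theta\|_F\le\sqrt k\,s_1$. Now $W=B^\top\Theta+B^\top Q$, and the $k$ singular values of $B^\top\Theta=(B^\top B^*)(B^{*\top}\Theta)$ lie in $[\sqrt{1-\Delta^2}\,s_k,\,s_1]$. So
\begin{equation}\label{eq:W}
s_k/2\le\|W^\top v\|\le2s_1\qquad\text{for every unit vector }v .
\end{equation}
Conditions (a) and (b) follow from \eqref{eq:heads} and \eqref{eq:W}. From here on we condition on the first batches, so that all $q_i$ and $w_i$ are fixed.

\medskip\noindent{\bf Clipping is inactive.}
For a fixed $q\neq0$, apply \eqref{eq:single} with $A=I$ and $u=2d$, and again with $A=q/\|q\|$ and $u=2k\log n$. Since $\bar m\ge k\log n$, with probability at least $1-2n^{-2k}$,
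\begin{equation}\label{eq:clip}
\|\Sigma_i'q\|^2\le\|\Sigma_i'\|\cdot q^\top\Sigma_i'q\le C(1+d/\bar m)\|q\|^2 .
\end{equation}
By \eqref{eq:heads}, with probability at least $1-2n^{-k}$, every client has $\|G_i\|_F=\|\Sigma_i'q_i\|\,\|w_i\|\le\zeta$. In that case $B^{t+1}=\QR(B-\eta QW^\top+E)$, where
\[
E=-\eta F-\frac{\eta\sigma\zeta}nZ,\qquad F=\frac1n\sum_i(\Sigma_i'-I)q_iw_i^\top .
\]

\noindent{\bf The perturbation.}
Let $S=(WW^\top)^{1/2}$, so that $\|Sv\|=\|W^\top v\|$, and let $H_i=q_iw_i^\top S^{-1}/n$. Since $\frac1n\sum_iw_iw_i^\top=S^2$, the bounds \eqref{eq:heads} and \eqref{eq:W} give
\[
\Big\|\sum_iH_i^\top H_i\Big\|\le\frac{4\Delta^2\rho^2}n,\qquad \|H_i\|\le\frac{8\Delta\rho^2}{ns_k}.
\]
Apply \eqref{eq:conc} with $A=I$ and $u=d$. With probability at least $1-n^{-k}$,
\[
\|FS^{-1}\|\le C\Delta s_k\Big(\sqrt{\frac{\mu^2kd}{n\bar m}}+\frac{\mu^2kd}{n\bar m}\Big)\le\frac{\Delta s_k}{48}.
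\]
By (F3), $\|Z\|\le4\sqrt d$ with probability at least $1-n^{-k}$. For every unit vector $v$ we then have
\[
\|Ev\|\le\frac{\eta\Delta s_k}{48}\|W^\top v\|+\frac{4r}{\kappa^2}\le\frac{\Delta h}{24}+64rh\le\frac{\Delta h}{12},
\]
using \eqref{eq:W}, $h\ge h_0$ and $\Delta\ge2000r$. This is condition (c). The failure probabilities sum to at most $5n^{-k}$, and Lemma~\ref{lem:step} completes the proof.
\end{proof}

\section{Analysis of the \textsc{Initialization} Procedure}

This appendix is needed only for Corollary~\ref{cor:tradeoff}. For $\eta=1/(4s_1^2)$, the quantity $r$ of Theorem~\ref{thm:utility} equals $\sigma\zeta\sqrt d/(4ns_k^2)$.

\begin{lemma}\label{lem:init}
Under Assumptions~\ref{ass:x} and~\ref{ass:mu}, suppose that $\bar m\ge C_0\max\{k\log n,\mu^4k^2d/n\}$, $\zeta\ge C_0\rho^2\sqrt{1+d/\bar m}$ and $r\le1/C_0$. Then the output of Algorithm~\ref{alg:init} satisfies $\dist(B^0,B^*)\le0.2$ with probability at least $1-10Ln^{-k}$.
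\end{lemma}

\begin{proof}
Note that $k\log n\le p\le25k\log n$. We show that the overlap $\gamma=s_k(B^{*\top}X)$ starts at $\gamma_0=\frac16\sqrt{p/d}$ or more, and at least doubles in each round until it reaches $1/2$.

\medskip\noindent{\bf The start.}
If $p=d$, then $\gamma=1$. Otherwise apply (F3) with $t=\sqrt{2k\log n}$. With probability at least $1-2n^{-k}$, we have $s_k(B^{*\top}\Omega)\ge\sqrt p/2$ and $\|\Omega\|\le3\sqrt d$. Hence $\gamma\ge s_k(B^{*\top}\Omega)/\|\Omega\|\ge\gamma_0$.

\medskip\noindent{\bf The error in one round.}
Condition on $X$. Client $i$ sends $\Sigma_i'\theta_iz_i^\top$, where $z_i=X^\top\Sigma_i\theta_i$. Applying \eqref{eq:single} on the span of $X$ and $\theta_i$, with $u=2p$, gives $\|z_i\|\le2\rho$. Together with \eqref{eq:clip} for $q=\theta_i$, this shows that no message is clipped. These bounds hold for all $i$ with probability at least $1-3n^{-k}$. Then $Y=\Theta\Theta^\top X+E$, where $E=E_1+E_2+E_3$ and
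\[
E_1=\frac1n\sum_i(\Sigma_i'-I)\theta_iz_i^\top,\qquad
E_2=\frac1n\sum_i\theta_i\theta_i^\top(\Sigma_i-I)X,\qquad
E_3=\frac{4rs_k^2}{\sqrt d}Z .
\]
We apply \eqref{eq:conc} three times, the first two conditionally on the first batches:
\begin{itemize}
\item to $E_1$, with $A=I$, $H_i=\theta_iz_i^\top/n$ and $u=d$;
\item to $B^{*\top}E_1$, with $A=B^*$, the same $H_i$ and $u=p$;
\item to $E_2^\top B^*$, which has the same norm as $E_2$, with $A=X$, $H_i=\theta_iw_i^{*\top}/n$ and $u=p$.
\end{itemize}
In each case $\|H_i\|\le2\rho^2/n$ and $u\le d\le n\bar m$. So each norm is at most
\[
C\rho^2\sqrt{u/(n\bar m)}\le Cs_k^2\sqrt{u/(C_0d)}.
\]
By (F3), $\|Z\|\le4\sqrt d$ and $\|B^{*\top}Z\|\le4\sqrt p$. Each of these five bounds fails with probability at most $n^{-k}$. For large $C_0$ they give
\[
\|E\|\le s_k^2/100,\qquad\|B^{*\top}E\|\le s_k^2\gamma_0/2 .
\]

\noindent{\bf Growth of the overlap.}
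Suppose that $\gamma\ge\gamma_0$. Since $B^{*\top}\Theta\Theta^\top X=(B^{*\top}\Theta\Theta^\top B^*)(B^{*\top}X)$, we get
\begin{equation}\label{eq:Y}
s_k(B^{*\top}Y)\ge s_k^2\gamma/2,\qquad\|PY\|=\|PE\|\le s_k^2/100 .
\end{equation}
As $v$ ranges over the row space of $B^{*\top}Y$, the vectors $z=Yv$ form a $k$-dimensional subspace of the column space of $Y$. On this subspace $\|B^{*\top}z\|\ge50\gamma\|Pz\|$. By the max-min formula for singular values, the next overlap is at least
\[
50\gamma/\sqrt{1+(50\gamma)^2}\ \ge\ \min\{2\gamma,1/2\}\ \ge\ \gamma_0 .
\]
Since $2^{L-1}\gamma_0\ge1/2$, the last round starts with $\gamma\ge1/2$. Then \eqref{eq:Y} gives $s_k(Y)\ge s_k^2/4$. Write $B^0=YVD^{-1}$, where $V$ holds the top $k$ right singular vectors of $Y$ and the diagonal matrix $D$ holds the corresponding singular values. We obtain $\|PB^0\|\le\|PY\|/s_k(Y)\le0.04$. The total failure probability is at most $(8L+2)n^{-k}\le10Ln^{-k}$.
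\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Privacy is Theorem~\ref{thm:privacy}. Substituting $\sigma$ and $\zeta$ into $r$ and using \eqref{eq:tradeoff} gives $r\le\epsilon_a/C_0$. Lemma~\ref{lem:init} therefore applies. Since $\mu\ge1$, the batch size also meets the requirement of Theorem~\ref{thm:utility}. Both terms in the bound of that theorem are at most $\epsilon_a$, by the choice of $T$ and because $C_0\ge10^4$.
\end{proof}

\section{Discussion on the Required Assumptions}\label{app:assumptions}

\noindent{\bf The batch size must depend on $\mu$.}
The Bernstein estimate in Appendix~E.3 of \citet{shen} contains a factor $\mu^2$ that is dropped in the next line. Keeping it leads to the requirement $\bar m\ge C\mu^4k^2d/n$, which is more demanding than ours. The following example shows that, if all we know about the start is $\dist(B^0,B^*)\le0.2$, the dependence on $\mu$ cannot be removed.

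Take $k=1$, $d=n\to\infty$ and Gaussian inputs. Let $w_i^*=1$ for $\lceil n/\log^3n\rceil$ clients and $w_i^*=0$ for the others. Then $\kappa=1$, and Assumption~\ref{ass:mu} holds with $\mu^2=\log^3n$. With a universal $c_m$, the printed condition allows $\bar m=O(\log n)$. Choose $\sigma$ so that the promised error is a small constant, at most $0.1$. Either formula in Remark~\ref{rem:compare}(ii) then gives $T=O(\log n)$. So the clients with nonzero heads use only $O(n/\log n)=o(d)$ inputs in these rounds.

Fix a unit vector $B^0$ and let $B^*=\sqrt{0.96}\,B^0+0.2\,g$, where $g$ is an independent, uniformly random unit vector orthogonal to $B^0$. Let $\Pi$ be the projection onto the span of $B^0$ and those $o(d)$ inputs, and let $R=2\Pi-I$. Given the inputs, $B^*$ and $RB^*$ have the same law, and they produce the same labels on every sample used. Since $\Ex\|\Pi g\|^2=o(1)$, their inner product $0.92+0.08\|\Pi g\|^2$ tends to $0.92$ in probability. Their distance thus exceeds $0.39$ with probability $1-o(1)$, and in that case no output is within $0.1$ of both. Hence, for some $B^*$, the success probability is at most $1/2+o(1)$, whereas the promised probability tends to $1$.

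\medskip\noindent{\bf Why the initializer uses two batches.}
The original initializer runs the power method on averages of $y^2xx^\top$, and it is analyzed only for Gaussian inputs. Some such restriction is necessary. Suppose that the inputs are uniform on $\{\pm1\}^d$, $k=1$, and $B^*$ is a coordinate vector. Then $y^2$ is constant for each client, so these matrices carry no information about $B^*$. The product in Algorithm~\ref{alg:init} has mean $\Ex[a_i'a_i^\top]=\theta_i\theta_i^\top$ for every distribution allowed by Assumption~\ref{ass:x}.

\end{document}
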